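# Sharp moment conditions for the modified LRT for two covariance matrices when the dimension approaches the total sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hu and Bai proposed a modified likelihood ratio test (LRT), and a lite version, for comparing two covariance matrices whenever the dimension $p$ is below the pooled degrees of freedom $n$. They argued that four moments are necessary. We find the exact moment requirement when $n-p\asymp n^\gamma$, $0<\gamma<1$, for comparable sample sizes and independent components with atomless laws. If the two samples have the same component law, the normal-theory null distributions remain valid under $2+2\gamma$ moments. If the laws may differ, the lite LRT needs $3+\gamma$ moments. The modified LRT, which we treat for asymptotically unequal and for equal sample sizes, then needs $3+\gamma$ and $\max(3,2+2\gamma)$ moments respectively. Student distributions show that no exponent can be lowered, and we obtain the limit laws at the boundary. Finally, with fewer than $3+\gamma$ moments, no test based on the eigenvalues of the Beta matrix can control its level uniformly and retain the detection rate of the lite LRT against scale alternatives.

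## 1 Introduction

Many two-sample procedures presuppose a common covariance matrix, and the likelihood ratio test of this assumption has been studied since Wilks (1932). Given two independent $p$-dimensional samples of sizes $n_1+1$ and $n_2+1$, the problem is to test
$$H_0:\Sigma_1=\Sigma_2\qquad\text{against}\qquad H_1:\Sigma_1\ne\Sigma_2 .$$
The LRT is derived for normal data and is known to be sensitive to heavy tails. How heavy can the tails be before its critical values become wrong? We show that fewer moments are needed as the dimension approaches the total sample size.

Three groups of earlier results are relevant.

(i) Normal approximations to the LRT for $p<\min(n_1,n_2)$ were given by Bai et al. (2009) and Jiang and Yang (2013).

(ii) Bai et al. (2015) proved a central limit theorem (CLT) for Beta matrices that allows $p$ to exceed both sample sizes. Zhang, Hu and Bai (2017), the work closest to ours, used it to calibrate the two statistics studied here. These results assume finite fourth moments and $\lim p/(n_1+n_2)<1$.

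(iii) With an infinite fourth moment, linear spectral statistics can fluctuate on a larger scale (Benaych-Georges and Maltsev, 2016), although self-normalization can restore the usual behaviour. See Heiny and Parolya (2022) and Chen, Pan and Wang (2026) for correlation matrices, and Li, Pan and Zhou (2026) for Hotelling's statistic.

We know of no earlier result on the trade-off between moments and $n_1+n_2-p$.

We work with the linear transformation model
$$\mathbf z_j^{(l)}=\Sigma_l^{1/2}\mathbf x_j^{(l)}+\boldsymbol\mu_l,\qquad j=1,\dots,n_l+1,\quad l=1,2 .$$
Here $\Sigma_l^{1/2}$ is the positive definite square root, and all components of the $\mathbf x_j^{(l)}$ are independent, with law $F_l$ in sample $l$. Let $\mathbf S_1,\mathbf S_2$ be the unbiased sample covariance matrices, and put
$$n=n_1+n_2,\qquad c_l=n_l/n,\qquad \mathbf B_n=n_1\mathbf S_1(n_1\mathbf S_1+n_2\mathbf S_2)^{-1}.$$
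The modified LRT and the lite LRT are
$$\mathscr L=\sum_{\lambda_i\in(0,1)}\{c_1\log\lambda_i+c_2\log(1-\lambda_i)\},\qquad \tilde{\mathscr L}=\sum_{\lambda_i\in(0,1)}\log\lambda_i,$$
where the $\lambda_i$ are the eigenvalues of $\mathbf B_n$.

Zhang, Hu and Bai regard four moments as necessary because the kurtoses occur in their limiting mean or variance. Their statistics, however, are defined whenever $q:=n-p$ is positive. When $q=o(n)$, we find that two truncated moments take the place of the kurtoses and determine the moment requirement.

Section 2 states the results, Section 3 gives an example, and Section 4 discusses their scope. The proofs are in the appendix.

## 2 Main results

Write $v=c_1c_2$. For $x\sim F_l$, define
$$\tau_l=\mathbb E\frac{x^4}{n+x^2},\qquad \omega_l=n\,\mathbb E\Big(\frac{x^2}{n+x^2}\Big)^2\le\tau_l,\qquad \tau=\tau_1+\tau_2,\qquad \omega=c_2\omega_1+c_1\omega_2 .$$
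We use two assumptions, in which $\delta>0$ is fixed and arbitrarily small.

- **Moments Assumption.** The laws $F_1,F_2$, which may depend on $n$, are atomless, have mean 0 and variance 1, and have bounded absolute moments of order $2+2\delta$.
- **Dimensions Assumption.** As $n\to\infty$, $c_1\to c\in(0,1)$ and $n^\delta\le q\le n^{1-\delta}$.

The design is *balanced* if $n_1=n_2$ and *unbalanced* if $c\neq1/2$. Statements about $\mathscr L$ refer to these two cases.

Let $\ell_n,\tilde\ell_n$ be the null medians of $\mathscr L,\tilde{\mathscr L}$ for normal data. They depend only on $(n_1,n_2,p)$. Put
$$T=\frac{\mathscr L-\ell_n}{\nu_n},\qquad \tilde T=\frac{\tilde{\mathscr L}-\tilde\ell_n}{\tilde\nu_n},$$
where
$$\tilde\nu_n=\frac1{c_2}\sqrt{\frac{2vq}n},\qquad \nu_n=\begin{cases}q/n,&\text{balanced},\\ |c_1-c_2|\sqrt{2q/(vn)},&\text{unbalanced}.\end{cases}$$
We say that *normal theory is valid* for a statistic if the Kolmogorov distance between its null law and its null law for normal data tends to zero.

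**Theorem 2.1.** Suppose that both assumptions and $H_0$ hold, that $F_1=F_2$, and that $q\omega\to\rho\in[0,\infty]$. If $\rho<\infty$, then
$$\tilde T\xrightarrow{D}N(0,1+\rho/2),\qquad T\xrightarrow{D}\begin{cases}N(-\rho/2,\,1),&\text{balanced},\\ N(0,\,1+\rho/2),&\text{unbalanced}.\end{cases}$$
If $\rho=\infty$, then $|T|$ and $|\tilde T|$ tend to infinity in probability. Consequently, under the two assumptions and $F_1=F_2$, normal theory is valid for either statistic if and only if $q\omega\to0$.

Different component laws create a further bias, although both have variance one.

**Theorem 2.2.** Suppose that both assumptions and $H_0$ hold.

(i) The variable
$$\tilde T+\sqrt{vnq/2}\,(\tau_1-\tau_2)$$
converges in distribution to $N(0,1)$ if $\sqrt{nq}\,\tau$ is bounded, and is $o_P(\sqrt{nq}\,\tau)$ if $\sqrt{nq}\,\tau\to\infty$. In the unbalanced case the same holds with $\operatorname{sgn}(c_1-c_2)T$ in place of $\tilde T$.

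(ii) In the balanced case, the variable
$$T+\frac{q\omega}2+\frac{n(\tau_1-\tau_2)^2}8$$
converges in distribution to $N(0,1)$ if $q\tau+n\tau^2$ is bounded, and is $o_P(q\tau+n\tau^2)$ if $q\tau+n\tau^2\to\infty$.

**Corollary 2.3.** Let $c_1\to c\in(0,1)$ and $q\asymp n^\gamma$ with $0<\gamma<1$. Consider fixed atomless laws with mean 0 and variance 1, and define $\alpha_*$ by the table.

| Statistic | $F_1=F_2$ | $F_1,F_2$ arbitrary |
|---|---|---|
| $\tilde{\mathscr L}$ | $2+2\gamma$ | $3+\gamma$ |
| $\mathscr L$, unbalanced | $2+2\gamma$ | $3+\gamma$ |
| $\mathscr L$, balanced | $2+2\gamma$ | $\max(3,\,2+2\gamma)$ |

In each case normal theory is valid if both laws have a finite absolute moment of order $\alpha_*$. It fails for some laws with finite absolute moments of every smaller order.

**Remark 2.4.** For a fixed law with finite excess kurtosis $\Delta_l$, both $n\tau_l$ and $n\omega_l$ tend to $\Delta_l+3$. Thus $\tau_l$ and $\omega_l$ are two different extensions of the kurtosis correction. The first is a loss of variance, since $1-\tau_l=\mathbb E\{x^2/(1+x^2/n)\}$. All exponents in the table tend to 4 as $\gamma\to1$.

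One might hope to improve on $3+\gamma$ with other critical values, or with another function of the eigenvalues. The next theorem shows that this must cost power.

**Theorem 2.5.** Let $2<\alpha\le4$, $c_1\to c\in(0,1)$, $q\geq1$ and $\limsup q/\min(n_1,n_2)<1$. Consider any test based only on the eigenvalues of $\mathbf B_n$. Define its size as the supremum of its null rejection probability over atomless $F_1,F_2$ with mean 0, variance 1 and $\mathbb E|x|^\alpha\le4$. If
$$0\le s_n=o\big((n^3q)^{-(\alpha-2)/(2\alpha)}\big),\tag{2.1}$$
then its power against normal samples with $\Sigma_1=(1-s_n)\Sigma_2$ is at most its size plus $o(1)$.

In particular, let $q\asymp n^\gamma$ with $0<\gamma<1$, and fix a level in $(0,1)$. If $\alpha>3+\gamma$, the lite LRT with its normal-theory lower critical value has this asymptotic size and is consistent against these alternatives whenever $s_n\sqrt{nq}\to\infty$. If $\alpha<3+\gamma$, no test based on the eigenvalues has both properties.

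## 3 An example

The Student law with three degrees of freedom, scaled to variance one, has density $2/\{\pi(1+x^2)^2\}$. Substituting $x=\sqrt n\,z$ gives $\tau_l\sim2/\sqrt n$ and $\omega_l\sim1/\sqrt n$. Take a balanced design satisfying the Dimensions Assumption, and reject for small values of the statistics at nominal level 5%.

If both samples have this law, normal theory is valid for the two tests exactly when $q=o(\sqrt n)$, although even the third absolute moment is infinite. If $q\sim\rho\sqrt n$, the size of the modified LRT tends to $\Phi(\Phi^{-1}(0.05)+\rho/2)$.

Now let the second sample be normal and $q=o(\sqrt n)$. Theorem 2.2 gives $T\xrightarrow{D}N(-1/2,1)$, so the size of the modified LRT tends to about $0.126$. The size of the lite LRT tends to one.

## 4 Conclusion and discussion

For $n-p\asymp n^\gamma$ with $0<\gamma<1$, the two tests need fewer than four moments, and the exact number depends on whether the samples share their component law. Theorems 2.1 and 2.2 do not cover $q=n^{o(1)}$ or $q=n^{1-o(1)}$. In particular, they do not conflict with the theorems of Zhang, Hu and Bai, where $q\asymp n$. Theorem 2.5 concerns functions of the eigenvalues, and does not restrict procedures that also inspect individual observations.

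## Appendix

We remove the rows of the data matrix one at a time, as in Girko's method of perpendiculars (see Nguyen and Vu, 2014). Rows containing a large entry are removed first. The moment recursion (A.6) is a discrete form of the free compression formula of Nica and Speicher (1996).

### A.1 Reduction and notation

Under $H_0$ we may take $\Sigma_l=I$ and $\boldsymbol\mu_l=0$. Let $X$ be the $p\times N$ data matrix, $N=n+2$. Let $P$ project $\mathbb R^N$ onto the coordinates of the first sample, and put $D=P-c_1I=\operatorname{diag}(d_j)$. Let $\mathcal H_l$ consist of the vectors supported on sample $l$ with zero sum, and set
$$\mathcal H=\mathcal H_1\oplus\mathcal H_2,\qquad W=\mathcal H\cap\ker X,\qquad V=\mathcal H\ominus W .$$
The laws are atomless and $p\ge\max(n_1,n_2)$ for large $n$. Hence, almost surely, $\dim W=q$ and $W\cap\mathcal H_l=\{0\}$.

The eigenvalues of $\mathbf B_n$ are those of the compression of $P$ to $V$. On $\mathcal H_1$ we have $PP_VP+PP_WP=I$. The eigenvalues of $\mathbf B_n$ in $(0,1)$ are therefore $c_2-\zeta_a$, where $\zeta_1,\dots,\zeta_q$ are the eigenvalues of the compression of $D$ to $W$. Thus $\mathscr L$ and $\tilde{\mathscr L}$ equal $\sum_af(\zeta_a)$ with, respectively,
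$$f(\zeta)=c_1\log(c_2-\zeta)+c_2\log(c_1+\zeta),\qquad f(\zeta)=\log(c_2-\zeta).\tag{A.1}$$

We treat two cases together.

- **Case I** (Theorem 2.1): $w=\omega$, and $\Pi_*$ projects onto $\mathbf 1^\perp$.
- **Case II** (Theorem 2.2): $w=\tau$, and $\Pi_*$ projects onto $\mathcal H$.

Put $\theta=n^{-\delta/100}$ and $t=\theta\sqrt n$. The assumptions give
$$\tau+1/q+q/n\le C\theta^{100},\qquad 1/n\le Cw .$$

**Truncation.** Call a row *heavy* if some entry exceeds $t$ in absolute value, and *light* otherwise. For $x\sim F_l$,
$$\mathbb P(|x|>t)\le4\theta^{-4}\omega_l/n,\qquad \mathbb E[x^2;|x|>t]\le2\theta^{-2}\tau_l .\tag{A.2}$$
Hence the number $K$ of heavy rows is at most $\theta^{-5}nw$ with probability tending to one. We work on this event.

Given the heavy rows, the light rows are i.i.d. with independent entries. By (A.2), their entries have means $O(n^{-1/2})$ and variances $\sigma_l^2=\mathbb E[x^2;|x|\le t]+O(1/n)$. The matrix $\Pi_*$ annihilates their mean vector, and rescaling a row does not change $W$. We may therefore centre the light rows and rescale them to have covariance $I+bD$, where
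$$b=\frac{\sigma_1^2-\sigma_2^2}{c_1\sigma_1^2+c_2\sigma_2^2},\qquad |b|\le C\theta^{-2}w .$$
Let $\kappa_1,\kappa_2$ be the resulting fourth cumulants, and $\kappa_{(j)}$ the one belonging to coordinate $j$. Then $|\kappa_l|\le Cnw$.

Put $\phi_l=\mathbb E\{x^2/(1+x^2/n)\}=1-\tau_l$. Superscripts $\le$ and $>$ on $\phi_l,\omega_l,\omega$ restrict the defining expectations to $|x|\le t$ and $|x|>t$. Since $\kappa_l/n=\omega_l^{\le}+o(\omega)+O(1/n)$, we have
$$\begin{aligned}\bar\omega&:=(c_2\kappa_1+c_1\kappa_2)/n=\omega^\le+o(w)+O(1/n),\\ \beta&:=b-(\kappa_1-\kappa_2)/n=\phi_1^\le-\phi_2^\le+o(w)+O(1/n).\end{aligned}\tag{A.3}$$
In Case I, $b=\beta=0$.

**The chain of projections.** Start from the range of $\Pi_*$ and impose orthogonality to the heavy rows. This leaves dimension $r_0=n-K+O(1)$. Then impose the light rows one by one. If the current projection $\Pi$ has rank $r$ and the next row is $x$, the next projection is
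$$\Pi^+=\Pi-uu^\top,\qquad u=\Pi x/|\Pi x| .$$
In Case II the chain ends at $W$. In Case I it ends in dimension $q+1$, and we reach $W$ by a *last step*, imposing orthogonality to $e_0=\Pi_*P\mathbf 1/|\Pi_*P\mathbf 1|$. The coordinate vectors are $e_1,\dots,e_N$.

At level $r$, let $\mathbb E_r$ denote expectation over the next row, and put
$$y=r/n,\qquad \psi=\psi_r=1/r+w,\qquad \chi=\chi_r=1/r+\theta^{-5}w .$$
Note that $\chi\le C\theta^{95}$ and $\chi^2\le C\theta\psi$. For symmetric $A=\Pi A\Pi$, write
$$A^\circ=A-r^{-1}(\operatorname{tr}A)\Pi,\qquad \varepsilon(A)=u^\top A^\circ u .$$
We follow the quantities
$$g=r^{-1}\operatorname{tr}\Pi D,\qquad M=(\Pi D\Pi)^\circ,\qquad m_k=r^{-1}\operatorname{tr}M^k,\qquad Y=\frac{nm_2}{r-1}.$$
Set $\varepsilon_k=\varepsilon(M^k)$ and $a_k=u^\top M^ku=m_k+\varepsilon_k$. Since $m_1=0$, we have $M^+=\Pi^+M\Pi^++\varepsilon_1\Pi^+/(r-1)$, and direct calculation gives
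$$g^+=g-\frac{\varepsilon_1}{r-1},\qquad Y^+=Y-\frac{2n\varepsilon_2}{(r-1)(r-2)}+\frac{n\varepsilon_1^2}{(r-1)^2}.\tag{A.4}$$

Cramer's rule gives
$$\det(I-z\Pi^+M\Pi^+)=\det(I-zM)\Big(1+\sum_{j\ge1}a_jz^j\Big).$$
Expanding the logarithm and recentring, we obtain for $k\ge2$
$$(r-1)m_k^+=rm_k-ka_k+R_k(a_1,\dots,a_{k-1})+k\varepsilon_1m_{k-1}+O(|\varepsilon_1|\|M\|^{k-1}/r).\tag{A.5}$$
Here $R_k$ is a fixed linear combination of monomials $a_{j_1}\cdots a_{j_s}$ with $s\ge2$ and $j_1+\dots+j_s=k$. When $a_1=0$, we have $R_2=R_3=0$ and $R_4=2a_2^2$.

Define deterministic moments by $\bar m_1=0$, by $\bar m_k=c_1c_2^k+c_2(-c_1)^k$ at level $n+1$, and by
$$(r-1)\bar m_k^+=(r-k)\bar m_k+R_k(\bar m_1,\dots,\bar m_{k-1}).\tag{A.6}$$
The linear part of this recursion carries level $s$ to level $r$ with a factor $O((r/s)^{k-1})$. Induction on $k$, and substitution for $k=2,4$, give
$$|\bar m_k|\le C_ky^{k/2},\qquad \bar m_2=v(r-1)/n,\qquad \bar m_4=2v^2y^2\{1+O(y+1/r)\}.\tag{A.7}$$
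In the balanced case all odd $\bar m_k$ vanish.

**Two probabilistic tools.** "With overwhelming probability" (w.o.p.) means with probability $1-O(n^{-L})$ for every $L$. We write $\xi\prec R$, or $\xi=O_\prec(R)$, if $|\xi|\le n^\iota R$ w.o.p. for every $\iota>0$.

We use the following consequence of Freedman's (1975) inequality, obtained by truncating the increments.

**(F)** Let $\xi_s$ be at most $N$ adapted increments, bounded by a power of $n$, and let $R\ge n^{-C}$ be deterministic. Suppose that $|\xi_s|\le R$ with overwhelming conditional probability, $\sum|\mathbb E_s\xi_s|\le R$ and $\sum\mathbb E_s\xi_s^2\le R^2$. Then $\sum\xi_s\prec R$.

Also, if $z_1,\dots,z_N$ are exchangeable with sum zero, then
$$\mathbb E\Big(\sum_jd_jz_j\Big)^2=\frac{\sum_j(d_j-\bar d)^2}{N-1}\,\mathbb E\sum_jz_j^2\le\mathbb E\sum_jz_j^2 .\tag{A.8}$$

### A.2 The light rows

**Lemma A.1.** If $r\ge q$ and $\max_j\Pi_{jj}\le2y$, then for every symmetric $A=\Pi A\Pi$ known at level $r$:

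(a) $|\varepsilon(A)|\le\theta\|A\|$ w.o.p., and always $|\varepsilon(A)|\le2\|A\|$.

(b) $|\mathbb E_r\varepsilon(A)|\le C\theta\,r^{-1}\operatorname{tr}|A|$.

(c) $\mathbb E_r\varepsilon(A)^2\le C\psi\|A\|_F^2/r$. In Case I, also $|\mathbb E_r\varepsilon(A)|\le C\psi\|A\|_F/\sqrt r$.

(d) $\displaystyle \mathbb E_r\varepsilon(A)=\frac br\operatorname{tr}(A^\circ D)-\frac1{r^2}\sum_j\kappa_{(j)}\Pi_{jj}A^\circ_{jj}+O(\theta\psi\|A\|)=O(\chi\|A\|)$.

(e) $\displaystyle \mathbb E_r\varepsilon(A)^2=\frac1{r^2}\Big\{2\|A^\circ\|_F^2+\sum_j\kappa_{(j)}(A_{jj}^\circ)^2\Big\}+O(\theta\psi\|A\|^2)$.

*Proof.* Since $A=\Pi A\Pi$,
$$|Ae_j|\le\sqrt{2y}\,\|A\|,\qquad |A_{jk}|\le2y\|A\|,\qquad \sum_jA_{jj}^2\le2y\|A\|_F^2 .\tag{A.9}$$
Put $Q(A)=x^\top Ax/r$ and $\eta=Q(\Pi)-1$, so that $(1+\eta)\varepsilon(A)=Q(A^\circ)$. With $\Sigma=I+bD$,
$$\begin{aligned}\mathbb E_rQ(A)&=r^{-1}\operatorname{tr}A\Sigma,\\ \operatorname{Cov}_r(Q(A),Q(A'))&=r^{-2}\Big\{2\operatorname{tr}(A\Sigma A'\Sigma)+\sum_j\kappa_{(j)}A_{jj}A'_{jj}\Big\}.\end{aligned}\tag{A.10}$$
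As $b^2\le C\theta\psi$, it follows that $\mathbb E_rQ(A^\circ)^2\le C\psi\|A\|_F^2/r$ and $\mathbb E_r\eta^2\le C\psi$.

The entries of $x$ are bounded by $Ct$. Decoupling and Rosenthal's inequality (see Giné, Latała and Zinn, 2000) give, for $s\ge2$,
$$\mathbb E_r\Big|\sum_{j\ne k}A_{jk}x_jx_k\Big|^s\le C_s\Big\{\|A\|_F^s+t^s\sum_j|Ae_j|^s+t^{2s}\sum_{j,k}|A_{jk}|^s\Big\}.$$
By Bernstein's inequality, the centred diagonal part of $x^\top Ax$ is
$$O_\prec\Big(\big(nw\textstyle\sum_j A_{jj}^2\big)^{1/2}+t^2\max_j|A_{jj}|\Big).$$
With (A.9), these bounds yield $Q(A^\circ)\prec\theta^2\|A\|$ and $\eta\prec\theta^2$. This proves (a). All variables are polynomially bounded, so the exceptional events can be ignored in expectations.

For a unit vector $h$ in the range of $\Pi$, we now have $\mathbb E_r(u^\top h)^2=(1+O(\theta))/r$. This gives (b). Next, $\varepsilon(A)^2=Q(A^\circ)^2(1+O(\theta))$ w.o.p., which with (A.10) gives (e) and the first part of (c). If $b=0$, then $\mathbb E_r\varepsilon(A)=-\mathbb E_r\eta\varepsilon(A)$, and Cauchy–Schwarz gives the second part.

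For (d), use the identity
$$\varepsilon(A)=Q(A^\circ)-\eta Q(A^\circ)+\eta^2\varepsilon(A).$$
The last term has mean $O(\theta\psi\|A\|)$. For the others apply (A.10), noting that $\operatorname{tr}(\Pi\Sigma A^\circ\Sigma)=O(|b|r\|A\|)$ because $\operatorname{tr}A^\circ=0$. The final bound in (d) follows from (A.9). ∎

For $e\in\{e_0,\dots,e_N\}$, put $L_0=e^\top\Pi e$, $L_1=e^\top Me$ and $L_2=e^\top M^2e$.

**Lemma A.2.** Conditionally on the heavy rows, and uniformly along the chain and in $e$, we have $L_0\le2y$ w.o.p. Moreover, for each fixed $k$,
$$\|M\|\prec\sqrt y,\qquad m_k-\bar m_k\prec y^{k/2}\chi,\tag{A.11}$$
and
$$\begin{gathered}L_0-\frac r{r_0}L_0(r_0)\prec\theta y,\qquad L_1-\frac{r(r-1)}{r_0(r_0-1)}L_1(r_0)\prec\theta y^{3/2},\\ L_2-m_2L_0\prec y^3+\theta y^2 .\end{gathered}\tag{A.12}$$

*Proof.* Fix a small $\iota>0$. Stop the chain when one of the conditions
$$L_0\le2y\ \text{ for all }e,\qquad m_2\le y,\qquad \|M\|\le n^\iota\sqrt y$$
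first fails. They hold at level $r_0$. We prove the estimates for $m_k$ and $L_k$ up to and including the stopping level, with an extra factor $n^{k\iota}$. We also show that w.o.p. the chain is never stopped. Since $\iota$ is arbitrary, this suffices.

*The moments.* At level $r_0$, the matrix $\Pi D\Pi-D$ has bounded norm and rank $O(K+1)$. Hence $m_k-\bar m_k=O((K+1)/n)=O(\chi)$ there. Subtracting (A.6) from (A.5) gives
$$(r-1)(m_k-\bar m_k)^+=(r-k)(m_k-\bar m_k)+R_k(m)-R_k(\bar m)+\xi .$$
Apart from a remainder $O(\|M\|^k/r)$, each term of $\xi$ contains a factor $\varepsilon_j$. Lemma A.1(a), (c) and (d) give
$$|\xi|\le C\|M\|^k,\qquad |\mathbb E_r\xi|\le C\chi\|M\|^k,\qquad \mathbb E_r\xi^2\le C\chi\|M\|^{2k}.$$
The term from level $s>r$ enters level $r$ with weight $O(s^{-1}(r/s)^{k-1})$. We have $(r/s)^{k-1}(s/n)^{k/2}\le(r/n)^{k/2}$ and $\chi_s\le\chi_r$. Thus (F) and induction on $k$ give the moment estimate. In particular $m_2\le y$ w.o.p., since $v\le1/4$.

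*The quadratic forms.* Call an increment $\xi$ *small on scale $R$* if
$$|\xi|\le C\theta R\ \text{ w.o.p.},\qquad |\mathbb E_r\xi|\le C\theta R/r,\qquad \mathbb E_r\xi^2\le C\theta^2R^2/r .$$
Let $h,h'$ lie in the range of $\Pi$. By Lemma A.1(a)–(c), $(u^\top h)(u^\top h')-h^\top h'/r$ is small on scale $|h||h'|$, and $(u^\top h)(u^\top h')\varepsilon(A)$ is small on scale $|h||h'|\|A\|$.

With $z_j=u^\top M^je$, we have
$$\begin{aligned}L_0^+&=L_0-z_0^2,\\ L_1^+&=L_1-2z_0z_1+z_0^2\varepsilon_1+O(y|\varepsilon_1|/r),\\ L_2^+&=L_2-2z_0z_2+z_0^2a_2-(z_1-z_0\varepsilon_1)^2+O(y|\varepsilon_1|\|M\|/r).\end{aligned}$$
Therefore
$$L_0^+=\Big(1-\frac1r\Big)L_0+\xi_0,\quad L_1^+=\Big(1-\frac2r\Big)L_1+\xi_1,\quad L_2^+=\Big(1-\frac3r\Big)L_2+\frac{m_2L_0}r+\xi_2,$$
where $\xi_k$ is small on scale $y\|M\|^k$. The variable $\Lambda=L_2-\bar m_2L_0$ then satisfies
$$\Lambda^+=(1-3/r)\Lambda+(m_2-\bar m_2)L_0/r+\xi_2-\bar m_2^+\xi_0 .$$
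Solve the recursions for $L_0,L_1,\Lambda$, whose weights are $O((r/s)^{k+1})$ for $k=0,1,2$, and apply (F). This gives (A.12), and hence $L_0\le2y$ w.o.p.

*The norm.* Take an even $k\ge200/\delta$ and put $\hat a_j=u^\top|M|^ju$. By log-convexity of moments, every monomial of $R_k(a)$ is at most $\hat a_1\hat a_{k-1}$ in absolute value. Lemma A.1 gives
$$|\varepsilon_1|\le\hat a_1\le\sqrt{m_2}+\theta\|M\|\ \text{ w.o.p.},\qquad \mathbb E_r\hat a_{k-1}\le2m_k^{1-1/k},\qquad \mathbb E_ra_k\ge(1-C\theta)m_k .$$
Also $\theta\|M\|\le\theta(rm_k)^{1/k}=o(m_k^{1/k})$. Before stopping, (A.5) and Young's inequality therefore give
$$\mathbb E_r\operatorname{tr}(M^+)^k\le\Big(1-\frac{k-1}r\Big)\operatorname{tr}M^k+C_ky^{k/2}.$$
By iteration, the expectation of $\operatorname{tr}M^k$ at level $r$, on the event of no earlier stopping, is at most $C_kny^{k/2}$. The norm condition thus causes stopping with probability at most $C_kn^{2-k\iota}$. Since $k$ is arbitrary, the proof is complete. ∎

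### A.3 The heavy rows

For a heavy row $x_i$, put $u_i=\Pi_*x_i/|\Pi_*x_i|$ and $h_i=u_i^\top Du_i$. For a light row put $h_i=0$. Unconditionally, $h_1,\dots,h_p$ are i.i.d. and bounded by one.

**Lemma A.3.** We have
$$\mathbb Eh_1=v(\phi_1^>-\phi_2^>)+o(\omega),\qquad \mathbb Eh_1^2=v\omega^>+o(\omega),\qquad (\mathbb Eh_1)^2=o(\omega).$$
In Case I, $\mathbb Eh_1=O(1/n)$. Furthermore,
$$g(r_0)+\frac1n\sum_ih_i=\begin{cases}o_P(\sqrt{\psi_q/n}),&\text{Case I},\\ o_P(w)+O(1/n),&\text{Case II}.\end{cases}$$
In Case I, and in Case II when balanced, $Y(r_0)=v+v\omega^>+o_P(\psi_q)$.

*Proof.* By (A.2), a row is heavy with probability $O(\theta^{-4}\omega)$, and has two or more large entries with probability $o(\omega)$. Condition on $x_j$ being its only large entry, and on the value of $x_j$. The other entries have second moments $1+O(\theta^{98})$, fourth moments $O(n\omega)$ and means $O(n^{-1/2})$. Hence $\mathbb E|(I-\Pi_*)x|^2\le C(1+x_j^2/n)$, and the variables
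$$\frac{|\Pi_*x|^2}{n+x_j^2}-1,\qquad \frac{x^\top\Pi_*D\Pi_*x-d_jx_j^2}{n+x_j^2}$$
have conditional $L^1$ norm $O(\theta^{50})$. Since $|h_i|\le1$, so does $h_i-d_jx_j^2/(n+x_j^2)$. Summing over $j$ proves the moment formulas.

Given the set of heavy rows, the $u_i$ are independent. By permutation invariance, $\mathbb Eu_iu_i^\top$ equals $\Pi_*/(N-1)$ in Case I, and is a scalar on each $\mathcal H_l$ in Case II. In either case its norm is $O(1/n)$. Since $\operatorname{tr}\Pi_*D=O(1)$, we also obtain $\mathbb Eh_1=O(1/n)$ in Case I.

Let $H$ project onto the span of the $u_i$, and put $\hat H=\sum_iu_iu_i^\top$. Both
$$\|H-\hat H\|_F^2=\sum_{i\ne i'}(u_i^\top u_{i'})^2\qquad\text{and}\qquad\sum_{i\ne i'}(u_i^\top Du_{i'})^2$$
have conditional mean $O(K^2/n)$. The matrix $H-\hat H$ has rank at most $K$, and $K^{3/2}/\sqrt n=o(nw)$. Therefore
$$\operatorname{tr}DH=\sum_ih_i+o_P(nw),\qquad \operatorname{tr}(DH)^2=\sum_ih_i^2+o_P(nw).$$
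In Case I, apply (A.8) to the diagonal of $H-\hat H$. This improves the first error to $O_P(K/\sqrt n)=o_P(\sqrt{nw})$. The claims about $g(r_0)=(O(1)-\operatorname{tr}DH)/r_0$ follow.

Finally, $D^2=vI+(c_2-c_1)D$. Expanding $\operatorname{tr}\{(\Pi_*-H)D\}^2$ gives
$$Y(r_0)=v+\frac{\operatorname{tr}(DH)^2-2(c_2-c_1)\operatorname{tr}DH}n+O\Big(\frac1n+\frac{K^2}{n^2}\Big).$$
The standard deviation of $n^{-1}\sum h_i^2$ is $O(\sqrt{\omega/n})=o(\psi_q)$. The term containing $\operatorname{tr}DH$ vanishes in the balanced case, and is $O_P(\sqrt{\omega/n})$ in Case I. ∎

### A.4 The mean and variance of the eigenvalues

On $W$, the quantities $g$ and $m_2$ are the empirical mean and variance of $\zeta_1,\dots,\zeta_q$.

**Lemma A.4.** On $W$, the bounds (A.11) hold, together with the following.

(i) In Case I, $g\big/\sqrt{(v/n)(2/q+\omega)}\xrightarrow{D}N(0,1)$.

(ii) In Case II, $\sqrt{nq/(2v)}\,\{g-v(\tau_1-\tau_2)\}$ is $O_P(1)+o_P(\sqrt{nq}\,\tau)$. It converges to $N(0,1)$ if $\sqrt{nq}\,\tau$ is bounded.

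(iii) In Case I, and in Case II when balanced,
$$\frac n{2v}(m_2-\bar m_2)-1-\frac{q\omega}2$$
is $O_P(1)+o_P(qw)$. It converges to $N(0,1)$ if $qw$ is bounded.

*Proof.* We first dispose of the last step in Case I. It preserves (A.11), by the formula for $M^+$ and (A.5). By exchangeability, $e_0^\top He_0$ has conditional mean $K/(N-1)\to0$, so $L_0(r_0)\to1$ in probability for $e=e_0$. On the event $L_0(r_0)\geq1/2$, (A.12) shows that $u=\Pi e_0/|\Pi e_0|$ satisfies $\varepsilon_1\prec\theta\sqrt y$ and $\varepsilon_2\prec\theta y$. By (A.4), the last step changes $g$ by $o_P(1/\sqrt{nq})$ and $Y$ by $o_P(1/q)$. We may ignore it.

At level $r_0$, both $\sum_j|\Pi_{jj}-1|$ and $\sum_j(M_{jj}-d_j)^2$ are $O(K+1)$. Thus (A.12) implies
$$\sum_j|\Pi_{jj}-y|\prec\theta r,\qquad \sum_j(M_{jj}-y^2d_j)^2\prec\theta^2ny^3,\qquad (M^2)^\circ_{jj}\prec y^3+\theta y^2 .$$
Insert these bounds, (A.7) and (A.11) in Lemma A.1(d), (e), and use $\sum_j\kappa_{(j)}A^\circ_{jj}=(\kappa_1-\kappa_2)\operatorname{tr}A^\circ D$. We obtain
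$$\mathbb E_r\varepsilon_1=\beta\bar m_2+O_\prec(\theta\psi\sqrt y),\qquad \mathbb E_r\varepsilon_1^2=\frac{2v}n+v\bar\omega y^2+O_\prec(\theta\psi y),\tag{A.13}$$
$$\mathbb E_r\varepsilon_2=\beta\bar m_3+O_\prec(\theta\psi y),\qquad \mathbb E_r\varepsilon_2^2=\frac{2v^2y^2}r\{1+O(y)\}+O_\prec(wy^4+\theta\psi y^2).\tag{A.14}$$
Since $\chi^2\le C\theta\psi$, the second-moment formulas also hold for the conditional variances.

*Proof of the mean part.* Form a martingale whose first increments are $-(h_i-\mathbb Eh_i)/n$, followed by the centred increments of $g$ along the chain. By Lemma A.3, (A.3) and (A.13), its total conditional variance is
$$\frac vn\Big(\frac2q+\omega\Big)+o_P(\psi_q/n).\tag{A.15}$$
Its increments are $O(1/n)$ or $O_\prec(\theta/\sqrt{nq})$, and are always bounded. The conditional Lindeberg condition therefore holds on the scale $1/\sqrt{nq}$ and on every larger scale. We can apply the martingale CLT (Hall and Heyde, 1980, Corollary 3.1) once the drift is known.

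In Case I, write $\mathbb E_r\varepsilon_1=\sum_jd_jz_j$, where $z_j=\mathbb E_ru_j^2-\Pi_{jj}/r$. The $z_j$ are exchangeable with sum zero, because the group labels are not used before the last step. Consider the permutation-invariant event $\max_j\Pi_{jj}\le2y$. On it, each unit vector $a$ satisfies $\|\Pi\operatorname{diag}(a)\Pi\|_F^2\le2y$, so Lemma A.1(c) gives $|\sum a_jz_j|\le C\psi/\sqrt n$. Hence $\sum z_j^2\le C\psi^2/n$ on this event. By (A.8), the total drift along the chain is
$$O_P(\psi_q\log n/\sqrt n)=o_P(\sqrt{\psi_q/n}).$$
The heavy rows contribute a mean of $O(1/n)$. This proves (i).

In Case II, Lemma A.3, (A.13) and (A.3) show that the total drift is
$$-\frac pn\mathbb Eh_1-\beta v\frac{r_0-q}n+o_P\Big(\tau+\frac1{\sqrt{nq}}\Big)=-v(\phi_1-\phi_2)+o_P\Big(\tau+\frac1{\sqrt{nq}}\Big).$$
Here $\phi_2-\phi_1=\tau_1-\tau_2$. Since $\tau/n=o(\tau^2+1/(nq))$, the variance (A.15) is $2v/(nq)+o_P(\tau^2+1/(nq))$. This proves (ii).

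*Proof of the variance part.* Under the hypotheses of (iii), $\beta\bar m_3=0$. By (A.4), (A.13) and (A.14), the total drift of $Y$ along the chain is
$$2v/q+v\bar\omega+o_P(\psi_q).$$
The centred $\varepsilon_2$ terms have total conditional variance
$$\frac{4v^2}{q^2}\{1+o(1)\}+O_\prec\Big(\frac wn+\frac{\theta\psi_q}q\Big)=\frac{4v^2}{q^2}+o_P(\psi_q^2),$$
and increments $O_\prec(\theta/q)$. The centred $\varepsilon_1^2$ terms sum to $o_P(\psi_q)$, because $\mathbb E_r\varepsilon_1^4\prec\theta^2\psi y^2$.

Adding the initial value from Lemma A.3 gives
$$Y=v+\frac{2v}q+v\omega+\frac{2v}qZ_n+o_P(\psi_q).$$
Here $Z_n=O_P(1)+o_P(qw)$, and $Z_n\xrightarrow{D}N(0,1)$ when $qw$ is bounded. Since $m_2-\bar m_2=(q-1)(Y-v)/n$, this proves (iii). ∎

### A.5 Proofs of Theorems 2.1 and 2.2 and Corollary 2.3

Now $y=q/n$. Let $f$ be either function in (A.1). Choose a fixed $k_0$ with $y^{k_0/2}\le n^{-3}$, and put
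$$\bar f=f(0)+\sum_{k=2}^{k_0}\frac{f^{(k)}(0)}{k!}\bar m_k .$$
Both $g$ and $\|M\|$ tend to zero in probability. Expand $f(\zeta_a)$ around $g$. By (A.11), the deviations $m_k-\bar m_k$ with $k\ge3$ are $O_\prec(y^{3/2}\chi_q)=o_P((1+qw)/n)$.

**The lite LRT and the unbalanced LRT.** Here $f'(0)$ equals $-1/c_2$ and $(c_2-c_1)/v$ respectively. Both $f'(0)$ and $f''(0)$ are bounded away from zero, and
$$\frac1q\sum_af(\zeta_a)-\bar f=f'(0)g\{1+o_P(1)\}+\frac{f''(0)}2(m_2-\bar m_2)\{1+o_P(1)\}+o_P\Big(\frac{1+qw}n\Big).\tag{A.16}$$
In Case I with $\rho<\infty$, the last two terms are $O_P(1/n)$. Lemma A.4(i) then gives the stated limit, with centring $q\bar f$.

Suppose that $\rho=\infty$. The first term is asymptotically normal on the scale $\sqrt{\omega/n}\gg1/\sqrt{nq}$. The remaining terms equal $\frac12f''(0)vy\omega\{1+o_P(1)\}$. Pass to a subsequence on which $y\omega/\sqrt{\omega/n}$ converges in $[0,\infty]$. After division by $\sqrt{\omega/n}$, the right side of (A.16) either has a nondegenerate normal limit or diverges. In both cases the standardized statistic tends to infinity in absolute value.

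In Case II, (A.11) shows that the last two terms of (A.16) are $o_P(\tau+1/\sqrt{nq})$. Lemma A.4(ii) gives Theorem 2.2(i), again with centring $q\bar f$.

**The balanced LRT.** Here $f(\zeta)=\frac12\log(\frac14-\zeta^2)$ is even, $f''(0)=-4$, and the odd $\bar m_k$ vanish. Hence
$$\frac nq(\mathscr L-q\bar f)=-2ng^2\{1+o_P(1)\}-2n(m_2-\bar m_2)\{1+o_P(1)\}+o_P(1+qw).$$
By Lemma A.4, $2ng^2$ is $o_P(1)$ in Case I, and equals $n(\tau_1-\tau_2)^2/8+o_P(1+n\tau^2)$ in Case II. Lemma A.4(iii) with $v=1/4$ gives the remaining assertions, with centring $q\bar f-q/n$.

**The centring.** These centrings do not depend on $F_1,F_2$. For normal data $q\omega\to0$, so the limits are standard normal. The normal-theory medians therefore differ from the centrings by $o(\nu_n)$ and $o(\tilde\nu_n)$. It follows also that normal theory is valid exactly when the corresponding standardized statistic tends to $N(0,1)$. Taking subsequences gives the last assertion of Theorem 2.1. ∎

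*Proof of Corollary 2.3.* For $2<\alpha<4$ we have $x^4/(n+x^2)\le n^{1-\alpha/2}|x|^\alpha$. By dominated convergence, a finite absolute moment of order $\alpha$ gives $\omega_l\le\tau_l=o(n^{1-\alpha/2})$. Thus $q\tau\to0$ if $\alpha\ge2+2\gamma$, $\sqrt{nq}\,\tau\to0$ if $\alpha\ge3+\gamma$, and $n\tau^2\to0$ if $\alpha\ge3$. This proves sufficiency.

The standardized Student law with $\alpha_*$ degrees of freedom has $\omega_l\asymp\tau_l\asymp n^{1-\alpha_*/2}$. Using it for both samples gives $q\omega\asymp1$ in the first column. For the second column, use it for sample 1 and take sample 2 normal. The relevant boundedness condition in Theorem 2.2 then holds, and the shift is bounded away from zero. ∎

### A.6 Proof of Theorem 2.5

The construction hides variance in rare large entries, an idea going back to Bahadur and Savage (1956). Here such entries may actually occur in the sample, and the following lemma shows that the eigenvalues do not reveal them. Related results on undetectable spikes, for $p\le\min(n_1,n_2)$, are due to Johnstone and Onatski (2020).

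For a subspace $U\subset\mathcal H$, let $\mathbb Q_U$ be the law of the eigenvalues of the compression of $P$ to a uniform $q$-dimensional subspace of $U$.

**Lemma A.5.** Under the dimension conditions of Theorem 2.5, there are constants $c_0,C>0$ such that any two subspaces of codimension $K\le c_0n$ in $\mathcal H$ satisfy
$$\|\mathbb Q_U-\mathbb Q_{U'}\|_{TV}\le CK\sqrt{q/n}.$$

*Proof.* First let $K=1$, and write $U=x^\perp$ for a unit vector $x\in\mathcal H$. Applying independent Haar rotations on $\mathcal H_1$ and $\mathcal H_2$ to $x$ does not change $\mathbb Q_U$. We also randomize $|Px|$ over a short interval, so that $x$ has a density $\varphi$ with respect to the uniform law on the sphere. This randomization can be removed afterwards, since total variation is lower semicontinuous under weak convergence.

The complement $V$ of the random subspace is a uniform $p$-dimensional subspace containing $x$. Its density $G(V)$ with respect to the uniform law is the average of $\varphi$ over the unit sphere of $V$.

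The inner product of two independent uniform unit vectors in $\mathbb R^m$ has density $k_m(1-z^2)^{(m-3)/2}$, where $k_m$ is increasing and $k_{m+2}/k_m=m/(m-1)$. Compare two vectors drawn from a common uniform $V$ with two drawn from $\mathcal H$. Both joint laws are rotation invariant, so
$$\int G^2=\frac{k_p}{k_n}\,\mathbb E\{1-(x^\top x')^2\}^{-q/2},$$
where $x'$ is an independent copy of $x$.

Given $|Px|$ and $|Px'|$, we have $x^\top x'=b_1z_1+b_2z_2$. Here $b_l\ge0$, $b_1+b_2\le1$, and $z_l$ has the above density with $m=n_l$. Since $(1-z^2)^{-q/2}$ is convex with its minimum at zero,
$$\int G^2\le\max_l\mathbb E(1-z_l^2)^{-q/2}=\max_l\frac{k_{n_l}}{k_{n_l-q}}\le1+\frac{Cq}n .$$
Every $\mathbb Q_U$ is therefore within $C\sqrt{q/n}$ of one fixed law. This proves the case $K=1$.

For general $K$, the compression of $P$ to $U$ has $n_1-K$ eigenvalues equal to one, $n_2-K$ equal to zero, and $K$ further eigenvalues $t_1,\dots,t_K\in[0,1]$. Generate the random subspace by $q$ standard normal vectors in $U$. Then $\mathbb Q_U$ is the law of the eigenvalues of $A_1(A_1+A_2)^{-1}$, where
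$$(A_1,A_2)=(\mathcal W_1,\mathcal W_2)+\sum_{a=1}^K\big(t_a\mathbf g_a\mathbf g_a^\top,\ (1-t_a)\mathbf g_a\mathbf g_a^\top\big).$$
The $\mathcal W_l\sim W_q(n_l-K,I)$ and $\mathbf g_a\sim N(0,I_q)$ are independent.

Keep only one term of the sum. This is the case $K=1$, with $n_l$ replaced by $n_l-K+1$. The matrix $A=A_1+A_2$ is Wishart and independent of $A^{-1/2}A_1A^{-1/2}$, whose law is orthogonally invariant. Hence the conditional law of $(A_1,A_2)$ given the eigenvalues does not depend on $t_a$. Changing $t_a$ thus changes the law of the pair by at most $C\sqrt{q/n}$, provided $c_0$ is small. Adding back the other independent terms cannot increase this distance. Changing the $K$ values one at a time proves the lemma. ∎

*Proof of Theorem 2.5.* By (2.1), we can choose $\pi_n>0$ with
$$s_n^{\alpha/(\alpha-2)}\ll\pi_n\ll(n^3q)^{-1/2}.$$
Take $\Sigma_1=\Sigma_2=I$, $F_2=N(0,1)$ and
$$F_1=(1-\pi_n)N(0,1-s_n)+\pi_nN(0,\,1-s_n+s_n/\pi_n).$$
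The law $F_1$ has variance one. Its absolute moment of order $\alpha$ is at most $3+3\pi_n(1+s_n/\pi_n)^{\alpha/2}=3+o(1)$. This is therefore one of the null models in the definition of size.

Multiply the first sample by $(1-s_n)^{-1/2}$, both in this model and under the normal alternative. This acts on the eigenvalues by a fixed bijection. The alternative becomes the standard normal model. In the null model, all rows become standard normal except those containing an entry from the second mixture component. Their number $K$ satisfies $\mathbb EK\le n^2\pi_n=o(\sqrt{n/q})$.

Condition on these rows, and on the corresponding rows of the normal model. In each model $W$ is then uniform in a subspace of $\mathcal H$ of codimension $K$. By Lemma A.5, the total variation distance between the two eigenvalue laws is at most
$$C\sqrt{q/n}\;\mathbb EK+\mathbb P(K>c_0n)\to0 .$$
This proves the first assertion.

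If $q\asymp n^\gamma$, condition (2.1) allows $s_n\sqrt{nq}\to\infty$ exactly when $(3+\gamma)(\alpha-2)/\alpha<1+\gamma$, that is, when $\alpha<3+\gamma$. This gives the impossibility statement.

If $\alpha>3+\gamma$, then $\sqrt{nq}\,\tau\to0$ uniformly over the null class. Theorem 2.2(i), which allows laws depending on $n$, gives the asymptotic size of the lite LRT. Under the normal alternative, each null eigenvalue $\lambda$ is replaced by $(1-s_n)\lambda/(1-s_n\lambda)$. This lowers $\tilde{\mathscr L}$ by at least
$$s_n\sum_{\lambda_i\in(0,1)}(1-\lambda_i)=s_nq\{c_1+o_P(1)\}.$$
When $s_n\sqrt{nq}\to\infty$, this is of larger order than $\tilde\nu_n$, so the test is consistent. ∎
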